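# Deep Neural Networks for Approximation and Learning under Arbitrary Euclidean Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep nets are known to approximate radial functions at a one-dimensional rate that shallow nets cannot reach. We prove that general-purpose deep ReLU nets exploit every Euclidean symmetry, at a cost that is polynomial in the dimension and independent of the group. Let $G$ be any closed group of isometries of $\mathbb R^d$, and let $\mathcal N_G(\varepsilon)$ be the covering number of the unit ball modulo $G$. Every $G$-invariant function of smoothness $r$ is approximated within $3\varepsilon^r$ by a net whose size times depth is at most $\mathrm{poly}(d,\log\frac1\varepsilon)\,\mathcal N_G(c\varepsilon/\sqrt d)$, and the covering numbers also give a lower bound. The factor $\sqrt d$ can be traded for a factor exponential in the dimension of the orbit space. Consequently, deep nets have polynomial size on a family of invariant classes, or escape the curse of dimensionality, exactly when the covering numbers allow it. A single least-squares estimator, told neither the group nor the smoothness, attains the minimax risk of every such class from $m$ samples up to a factor $\mathrm{poly}(d,\log m)$.

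**Keywords:** Deep nets, invariance, orbit spaces, learning theory, curse of dimensionality

## 1 Introduction

Symmetry is one of the most common features of high-dimensional data. The energy of a molecule is unchanged by rotation, a property of a graph by relabelling, and a potential in a crystal by lattice translation. A known symmetry can be built into the architecture of a network. A more basic question is whether a network with no special structure can profit from whatever symmetry its target happens to have.

Chui, Lin and Zhou [4] answered this for the full rotation group. Their deep nets approximate radial functions of smoothness $r$ on the unit ball of $\mathbb R^d$ with error $O(n^{-r})$ using $n$ parameters, and learn them at the one-dimensional rate. Shallow nets cannot do better than order $n^{-r/(d-1)}$ [4, 10]. The construction rests on the explicit invariant $|x|^2$. Later results cover other groups and replace $d$ in the exponent by the dimension of the orbit space [3, 15, 18]. They are asymptotic statements about a fixed action, with constants that depend on the group and on $d$. They therefore do not decide whether symmetry lets a network escape the curse of dimensionality.

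The obstacle is computational. Suppose that the unit ball is covered by the $\varepsilon$-neighborhoods of $\mathcal N$ orbits. An invariant Lipschitz function is then described to accuracy $\varepsilon$ by $\mathcal N$ numbers, but the network must still find an orbit of the cover that is close to its input. Comparing orbits includes the closest vector problem and graph isomorphism as special cases. Polynomial invariants give no uniform solution either, since their degrees are unbounded already for finite rotation groups of the plane.

We show that this search can always be done at a cost governed by the covering numbers alone. There are three main results. The first is a lower bound on the size and depth of approximating nets. The second, and the central one, is an upper bound that holds for all closed groups of isometries with the same constants. The third shows that one estimator is nearly minimax for all these groups at once. The results are stated and compared with earlier work in Section 2. Section 3 develops the main tool, a descent procedure along orbits. Section 4 proves the main results, and Section 5 proves two auxiliary lemmas.

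## 2 Main Results

We write $\mathbb B(x,R)$ for the closed Euclidean ball and put $\mathbb B^d=\mathbb B(0,1)$. Throughout, $\Omega$ is a nonempty compact subset of $\mathbb B^d$. **The constants $c$, $C$ and those in $O(\cdot)$ depend at most on the smoothness $r$. They never depend on the dimension or the group.**

### 2.1 Deep nets and invariant functions

**Definition 1.** A *deep net* is a directed acyclic graph with $d$ input nodes and one output node. The output is an affine function of its predecessors. Every other non-input node applies $\sigma(t)=\max\{t,0\}$ to an affine function of its predecessors. The *size* is the number of weights and biases, and the *depth* is the length of the longest path. We denote by $\mathcal H_{n,L,B}$ the set of functions computed with size at most $n$, depth at most $L$ and parameters in $[-B,B]$.

Let $G$ be a closed subgroup of the isometry group of $\mathbb R^d$. Closedness is no restriction, because a group and its closure have the same continuous invariants. Then $G$ is a Lie group, and its orbits are closed embedded submanifolds. Put
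$$
k=d-\max_x\dim Gx,\qquad \Delta(x,y)=\min_{g\in G}|x-gy| .
$$
Thus $k$ is the dimension of the orbit space and $\Delta$ is its metric. Let $\mathcal N_G(X,\eta)$ be the least number of points of $\mathbb R^d$ such that every point of $X$ is within $\Delta$-distance $\eta$ of one of them. We abbreviate $\mathcal N_G(\eta)=\mathcal N_G(\mathbb B^d,\eta)$.

**Definition 2.** Let $r=s+v$ with $s\in\mathbb N_0$ and $0<v\le1$. The class $Lip^r_G$ consists of the $f\in C^s(\mathbb R^d)$ such that $f\circ g=f$ for all $g\in G$ and
$$
\|\nabla^jf(x)\|\le1\quad(0\le j\le s),\qquad \|\nabla^sf(x)-\nabla^sf(y)\|\le|x-y|^v .
$$
Here $\|\cdot\|$ is the operator norm of a multilinear form.

Radial functions correspond to $G=O(d)$ and $k=1$. Multi-index functions correspond to translations along a subspace. Spectral functions of symmetric $p\times p$ matrices have $k=p$. For permutation groups and lattices $k=d$, and the gain from symmetry appears only in $\mathcal N_G$.

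### 2.2 A lower bound for approximation

**Theorem 1.** *Let $0<\varepsilon\le1$ and $\alpha=\frac14(4sd)^{-s}\varepsilon^r$, where $0^0=1$. Suppose that for every $f\in Lip^r_G$ some $h\in\mathcal H_{n,L,\infty}$ satisfies $\max_\Omega|f-h|<\alpha$. Then*
$$
nL\log(2dn)\ \ge\ c\,\mathcal N_G(\Omega,\varepsilon). \tag{1}
$$

This follows from a standard capacity argument. It counts only the information in the target and charges nothing for locating the orbit of the input.

### 2.3 Near-optimal approximation for every group

**Theorem 2.** *For every $r>0$ there is a constant $C$ with the following property. Let $d$, $G$ and $\Omega$ be arbitrary, and let $0<\varepsilon\le\frac12$, $0<\gamma\le1$ and $q\in\mathbb N$. Put $P=(2d\log(2/\varepsilon))^C$ and*
$$
M=e^{\gamma^2k}\,\mathcal N_G\Big(\frac{\gamma\varepsilon}{3000}\Big),\qquad\text{or alternatively, if }\gamma=1,\qquad M=10^{4k}\,\mathcal N_G(\Omega,\varepsilon). \tag{2}
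$$
*Then for every $f\in Lip^r_G$ there is $h\in\mathcal H_{n,L,B}$ with $\max_\Omega|f-h|\le3\varepsilon^r$ and*
$$
n\le \frac Mq+\big(e^{\gamma^2k}+q\big)P,\qquad L\le qP,\qquad B\le(2d/\varepsilon)^C. \tag{3}
$$

Three choices of the parameters are of particular interest.

* If $\gamma=d^{-1/2}$ and $q\le\sqrt M$, then $nL\le 14P^2\,\mathcal N_G\big(\varepsilon/(3000\sqrt d)\big)$, with no exponential factor. So (1) is attained on the ball over the whole range of depths, up to logarithms and to polynomial factors of $d$ in the size and the accuracy.
* If $\gamma=q=1$, Lemma 1 below gives $n\le(25000/\varepsilon)^k+2e^kP$. This is the rate $n^{-r/k}$, with a leading term free of $d$ and $G$. Taking $q=\lceil\sqrt M\rceil$ instead gives $n^{-2r/k}$ up to logarithms.
* The second value of $M$ shows that symmetry of the target and low dimension of the data are exploited together.

To state the consequence for high dimensions, let $G_d$ be any sequence of closed groups of isometries of $\mathbb R^d$. Let $n_d(\varepsilon)$ be the least size that suffices to approximate each $f\in Lip^1_{G_d}$ within $\varepsilon$ on $\mathbb B^d$, with no restriction on depth or parameters.

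**Corollary 1.** *(a) $n_d(\varepsilon)$ is bounded by a polynomial in $d$ and $1/\varepsilon$ if and only if $\mathcal N_{G_d}(\varepsilon)$ is.*

*(b) $\log n_d(\varepsilon)=o(d)$ for every fixed $\varepsilon>0$ if and only if $\log\mathcal N_{G_d}(\varepsilon)=o(d)$ for every fixed $\varepsilon>0$.*

Part (a) fails for shallow nets. Radial functions are invariant under every subgroup of $O(d)$, so the lower bound of order $n^{-r/(d-1)}$ in [4, Theorem 1] applies to all such groups.

The closest earlier result is due to Siegel, Hordan, Lawrence, Syed and Dym [15]. For $r\le1$ they obtain the exponent $2r/k$ for permutations and rigid motions of point clouds, and for general isometry groups in a bi-Lipschitz setting. They leave higher smoothness open, and note that rates which ignore constants may be too coarse at realistic scales. Theorem 2 covers every $r>0$ and, more importantly, is uniform in the group and the dimension. Corollary 1 depends on this uniformity. In the discrete setting, Babai, Beals and Takácsi-Nagy [1] bounded the circuit complexity of invariant Boolean functions by a polynomial in the number of orbits. Theorem 2 may be viewed as a Euclidean counterpart of their size bound.

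The depth in Theorem 2 cannot be bounded. Take $d=r=1$, $G=20\varepsilon\mathbb Z$ and $f=\mathrm{dist}(\cdot,G)$, with $\varepsilon$ small. Then $M=O(1)$ for $\gamma=1$, while an approximant needs of order $1/\varepsilon$ linear pieces. A net has at most $(2n)^L$ pieces; compare [19].

We do not know whether the trade-off in $\gamma$ can be removed, that is, whether size $\mathrm{poly}(d,\log\frac1\varepsilon,\mathcal N_G(c\varepsilon))$ always suffices.

### 2.4 Learning rates without knowledge of the group

Let $D=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, be independent samples from a probability measure $\rho$ on $\mathbb B^d\times[-1,1]$. Write $f_\rho(x)=E[y\mid x]$ and $\mathcal E(f)=E(f(x)-y)^2$, and let $\pi$ denote truncation to $[-1,1]$. For $n,L,B\in\mathbb N$ put $\kappa(n,L,B)=nL\log(2dmnB)$. Define $f_D=\pi h$, where $h$ minimizes
$$
\frac1m\sum_{i=1}^m\big(\pi h(x_i)-y_i\big)^2+\frac{K\,\kappa(n,L,B)}m \tag{4}
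$$
over all $n,L,B\in\mathbb N$ and $h\in\mathcal H_{n,L,B}$. Here $K$ is an absolute constant fixed in Section 4.3. The estimator does not depend on $G$, $r$ or $\Omega$. Set
$$
\mathcal R_m(G,r)=\inf_{0<\varepsilon\le1}\Big\{\varepsilon^{2r}+\frac{\mathcal N_G(\varepsilon)}m\Big\}.
$$

**Theorem 3.** *Suppose that $f_\rho\in Lip^r_G$ and that $x\in\Omega$ almost surely. Let $\varepsilon$ and $M$ be as in Theorem 2, and let $0<\delta<1$. With probability at least $1-\delta$,*
$$
\mathcal E(f_D)-\mathcal E(f_\rho)\le27\varepsilon^{2r}+\frac{(2d\log2m)^CM+4K\log(2/\delta)}m. \tag{5}
$$
*Moreover,*
$$
c\,d^{-2s}\,\mathcal R_m(G,r)\le\inf_{\hat f}\sup_\rho E\big\{\mathcal E(\hat f)-\mathcal E(f_\rho)\big\}\le\sup_\rho E\big\{\mathcal E(f_D)-\mathcal E(f_\rho)\big\}\le(2d\log2m)^C\,\mathcal R_m(G,r). \tag{6}
$$
*The suprema are over all $\rho$ with $f_\rho\in Lip^r_G$. The infimum is over all estimators, including those that know $G$ and $r$.*

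Thus no method tailored to $G$ improves on a general-purpose deep net by more than a factor $\mathrm{poly}(d,\log m)$ in worst-case risk, at any sample size. By Lemma 1, $\mathcal R_m(G,r)\le Cm^{-2r/(2r+k)}$, and $k=1$ gives the exponent of [4, Theorem 3].

For a known group acting on a compact manifold, Tahmasebi and Jegelka [18] obtained this exponent with kernel methods. Christie and Aston [3] attained it for an unknown group with a symmetrized estimator, under a lower bound on the smoothness and with group-dependent constants. See [16] for algorithmic aspects of learning and discovering symmetries. Theorem 3 concerns the global minimizer of (4), and makes no claim about the cost of computing it.

## 3 Locating Orbits by Descent

We move the input along its orbit until it is close to one of finitely many stored points, called anchors. Each anchor carries a short list of group elements, and one of them brings the input closer to some anchor. The procedure draws on the stored transporters of Schmalz's ladder algorithm [13], on iterative slicing for lattices [17], and on search through nets of decreasing radius [11]. For a general group the difficulty is to keep the lists short and the progress uniform. We treat directions tangent and normal to the orbits separately.

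### 3.1 Orbits of small curvature

Let $T_z$ be the tangent space of $Gz$ at $z$. Call $z$ *$\eta$-flat* if $\dim Gz=d-k$ and, for every unit vector $e\in T_z$ and every $\lambda>0$, there is $a\in Gz-z$ with
$$
|a|\le\lambda,\qquad|a-\lambda e|\le\frac{d^2\lambda^2}{2\eta}. \tag{7}
$$
Gorodski and Saturnino [6] found, for compact groups acting on spheres, a particular orbit of bounded curvature. We need orbits of maximal dimension near every prescribed point.

**Proposition 1.** *Every closed ball of radius $\eta$ contains an $\eta$-flat point.*

**Proof.** Put $t=d-k$. We may assume $t\ge1$. The Lie algebra of $G$ consists of affine vector fields whose values at $x$ form $T_x$. Choose fields $V_i(x)=W_ix+b_i$, $1\le i\le t$, that are linearly independent at some point. Then
$$
\omega(x)=V_1(x)\wedge\dots\wedge V_t(x)
$$
is a nonzero polynomial of degree at most $t$ with values in $\Lambda^t\mathbb R^d$. Let $z$ maximize $|\omega|$ on the ball. Then $\omega(z)\ne0$, so the $V_i(z)$ form a basis of $T_z$. An invertible linear change of the fields only multiplies $\omega$ by a constant. We may therefore assume that the vectors $e_i=V_i(z)$ are orthonormal, and hence $|\omega|\le1$ on the ball.

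Kellogg's inequality [9] states that a real polynomial $p$ of degree at most $t$ satisfies $\max|\nabla p|\le t^2\eta^{-1}\max|p|$ on a ball of radius $\eta$. Apply it to the inner products of $\omega$ with unit vectors. For every unit $w\in T_z$ we obtain
$$
\Big|\sum_{i=1}^te_1\wedge\dots\wedge W_iw\wedge\dots\wedge e_t\Big|=|\partial_w\omega(z)|\le\frac{d^2}\eta .
$$
Let $\mathrm{II}$ be the second fundamental form of $Gz$. Since $V_i$ is tangent to the orbit, $\mathrm{II}(w,e_i)$ is the normal component of $W_iw$. Let $(\nu_j)$ be an orthonormal basis of $T_z^\perp$. The $t$-vectors obtained from $e_1\wedge\dots\wedge e_t$ by replacing $e_i$ with $\nu_j$ are orthonormal, and their coefficients in the sum above are $\langle W_iw,\nu_j\rangle$. Hence
$$
|\mathrm{II}(w,w)|^2\le\sum_i|\mathrm{II}(w,e_i)|^2\le d^4/\eta^2 .
$$
The group acts transitively on $Gz$ by isometries, so this bound holds at every point of the orbit. The orbit is complete, and its geodesic $\varphi$ with $\varphi(0)=z$ and $\varphi'(0)=e$ satisfies $|\varphi'|=1$ and $|\varphi''|\le d^2/\eta$. Thus $a=\varphi(\lambda)-z$ satisfies (7). $\Box$

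We also need two estimates for covering numbers, proved in Section 5.

**Lemma 1.** *For $x\in\mathbb R^d$, $R,\eta>0$ and $\lambda\ge1$,*
$$
\mathcal N_G(\mathbb B(x,R),\eta)\le(1+3R/\eta)^k,\qquad\mathcal N_G(\mathbb B(0,\lambda),2\lambda\eta)\le\mathcal N_G(\eta).
$$

### 3.2 Descent with a short list

**Lemma 2.** *Let $k\ge1$ and $0<\gamma\le1$. There is a set $\Theta$ of at most $5ke^{\gamma^2k}$ unit vectors in $\mathbb R^k$ such that $\max_{\theta\in\Theta}\langle u,\theta\rangle\ge\gamma|u|/3$ for all $u\in\mathbb R^k$.*

**Proof.** Put $l=\max\{1,\lfloor\gamma^2k/2\rfloor\}$, so that $l\ge\gamma^2k/4$. Split the coordinates into $\lceil k/l\rceil\le\min\{k,5/\gamma^2\}$ blocks of size at most $l$. The unit sphere of each block has a $\frac12$-net of at most $5^l\le5e^{\gamma^2k}$ points. Let $\Theta$ be the union of these nets. Some block of $u$ has norm at least $\gamma|u|/\sqrt5$. The net point nearest to its direction gives $\langle u,\theta\rangle\ge\frac78\gamma|u|/\sqrt5\ge\gamma|u|/3$. $\Box$

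For the rest of this section let $d^{-1/2}\le\gamma\le1$ and $\tau=1/(30000d^4)$.

**Proposition 2.** *Let $R>0$ and $\eta=\gamma R/200$. Let $Y$ be a closed $G$-invariant set, and let $z\in Y$ be $\eta$-flat. Suppose that every point of $\mathbb B(z,4\eta)$ is within $2\eta$ of $Y$. Then there is a set $A\subset(Y-z)\cap\mathbb B(0,6\eta)$, containing $0$ and having at most $13d^2e^{\gamma^2k}$ elements, such that*
$$
\min_{a\in A}|u-a|\le|u|-\tau R\qquad\text{whenever } R/4\le|u|\le R. \tag{8}
$$

**Proof.** Start with $A=\{0\}$. For each vector $e=\pm e_i$, where $(e_i)$ is an orthonormal basis of $T_z$, add the point given by (7) with $\lambda=\eta/(12d^{5/2})$.

Next consider the compact set $F=(Y-z)\cap\mathbb B(0,6\eta)$. For every unit vector $w$, some $a\in F$ is within $2\eta$ of $4\eta w$, and so $\langle a,w\rangle\ge2\eta$. Hence the convex hull of $F$ contains $\mathbb B(0,2\eta)$. Take $\Theta\subset T_z^\perp$ from Lemma 2, with $\Theta=\varnothing$ if $k=0$. By Carathéodory's theorem, each vector $2\eta\theta$ with $\theta\in\Theta$ is a convex combination of $d+1$ points of $F$. Add all these points to $A$. Then
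$$
\#A\le1+2d+5k(d+1)e^{\gamma^2k}\le13d^2e^{\gamma^2k}.
$$

Let $R/4\le|u|\le R$. The projection of $u$ on $T_z$ or on $T_z^\perp$ has length at least $R/6$.

In the first case, $\langle u,e\rangle\ge R/(6\sqrt d)$ for some $e=\pm e_i$. The corresponding $a$ satisfies
$$
2\langle u,a\rangle-|a|^2\ge\frac{\lambda R}{3\sqrt d}-\frac{Rd^2\lambda^2}\eta-\lambda^2\ge\frac{\lambda R}{3\sqrt d}-\frac{2Rd^2\lambda^2}\eta=\frac{\eta R}{72d^3}.
$$

In the second case, $\langle u,\theta\rangle\ge\gamma R/18=100\eta/9$ for some $\theta\in\Theta$. One of the points representing $2\eta\theta$ then has $\langle u,a\rangle\ge200\eta^2/9$, and
$$
2\langle u,a\rangle-|a|^2\ge\Big(\frac{400}9-36\Big)\eta^2\ge\frac{\gamma\eta R}{25}\ge\frac{\eta R}{72d^3}.
$$

The left side in both cases is $|u|^2-|u-a|^2$. Dividing by $|u|+|u-a|\le2R$ gives
$$
|u|-|u-a|\ge\frac{\gamma R}{28800d^3}\ge\tau R. \qquad\Box
$$

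### 3.3 Descent through the scales

Fix $0<\varepsilon\le\frac12$. Put $R_j=2^j\varepsilon$ and $\eta_j=\gamma R_j/200$ for $1\le j\le J$, where $J$ is determined by $2\le R_J<4$. Let $\Omega_j\subset\mathbb B(0,13)$ be the closed Euclidean $3R_j$-neighborhood of $\Omega$.

*Anchors.* Take a smallest $\eta_j$-cover of $\Omega_j$ with respect to $\Delta$. By Proposition 1, replace each center by an $\eta_j$-flat point within distance $\eta_j$. Call the resulting set $Z_j$. Every point of $G\Omega_j$ is then within $2\eta_j$ of the closed set $GZ_j$. Lemma 1 gives
$$
\#Z_j\le\mathcal N_G(\eta_j/26)\le\mathcal N_G(\gamma\varepsilon/3000),\qquad\#Z_j\le(1+39/\eta_j)^k. \tag{9}
$$
Also, $\Omega_j$ is covered by $\mathcal N_G(\Omega,\varepsilon)$ sets of the form $G\mathbb B(x,4R_j)$. Hence
$$
\#Z_j\le2401^k\,\mathcal N_G(\Omega,\varepsilon)\qquad\text{if }\gamma=1. \tag{10}
$$

*Moves.* Suppose that $z+a=gz'$ with $g\in G$, and let $Q\in O(d)$ be the linear part of $g^{-1}$. We call $(a,Q,z')$ a *move* from $z$. For every $u$,
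$$
z'+Q(u-a)=g^{-1}(z+u). \tag{11}
$$
We store the following lists of moves.

* If $z\in Z_j$ and $\Delta(z,\Omega)\le2R_j$, then $\mathbb B(z,4\eta_j)\subset G\Omega_j$, so Proposition 2 applies with $Y=GZ_j$ and $R=R_j$. The *descent list* of $z$ has one move into $Z_j$ for each $a\in A$.
* If $j\ge2$, $z\in Z_j$ and $\Delta(z,\Omega)\le R_j$, then $z\in G\Omega_{j-1}$. The *transfer list* of $z$ is a single move into $Z_{j-1}$ with $|a|\le2\eta_{j-1}$.
* The origin lies in $\Omega_J$. Its *entry list* is a single move into $Z_J$ with $|a|\le2\eta_J$.

*The procedure.* Put
$$
S=2/\tau,\qquad\zeta=\frac{\varepsilon^{\max\{r,1\}}}{J(S+1)+1}.
$$
A state is a pair $(z,u)$, representing the point $z+u$. A *step* selects from a list of $z$ a move for which $|u-a|$ is within $\zeta$ of its minimum over the list. It then passes to a state $(z',u')$ with $|u'-Q(u-a)|\le\zeta$. These tolerances allow for rounding.

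Given $x\in\Omega$, start from $(0,\tilde x)$ with $|\tilde x-x|\le\zeta$ and make the entry step. Then, for $j=J,\dots,1$, make $S$ descent steps in $Z_j$, followed by a transfer step if $j\ge2$.

**Proposition 3.** *Every list that the procedure calls for exists. The final state satisfies $z\in Z_1$, $|u|\le\varepsilon$ and $\Delta(z+u,x)\le\varepsilon^{\max\{r,1\}}$.*

**Proof.** By (11), each step changes the orbit of $z+u$ by at most $\zeta$. There are $J(S+1)$ steps. So every state reached satisfies $\Delta(z+u,x)\le\varepsilon^{\max\{r,1\}}$, and hence
$$
\Delta(z,\Omega)\le|u|+\varepsilon. \tag{12}
$$
Note also that $4\zeta\le4\varepsilon/S=\tau R_1$.

After the entry step, $|u|\le1+\frac1{25}+2\zeta\le R_J$. Suppose that $z\in Z_j$ and $|u|\le R_j$. The descent list exists by (12). If $|u|\ge R_j/4$ we use (8), and otherwise we use $0\in A$. This gives
$$
|u'|\le\min_{a\in A}|u-a|+2\zeta\le\max\{|u|-\tau R_j/2,\ R_j/3\}.
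$$
Thus $|u|\le R_j$ persists, and $|u|\le R_j/3$ after $S$ steps. If $j\ge2$, the transfer list now exists by (12), and the transfer step gives
$$
|u'|\le R_j/3+R_j/200+\zeta\le R_{j-1}.
$$
By induction, the procedure ends with $|u|\le R_1/3\le\varepsilon$. $\Box$

### 3.4 Tables and digits in a deep net

On inputs in $\{0,1\}$, the units $\sigma(y+y'-1)$ and $\sigma(1-y)$ compute AND and NOT. A Boolean circuit of fan-in two is therefore a net of proportional size and depth. Tables are stored by bit extraction, as in [2, 20].

**Lemma 3.** *Consider a table with $N$ rows of $l$ bits, and let $p\in\mathbb N$. There is a subnet that maps the binary index of a row to that row. It has size $O(Nl/p+l+p)$, depth $O(p+\log2N)$ and parameters $O(1)$.*

**Proof.** First let $p\le l$. A binary tree of AND gates, of size $O(N)$, produces the indicators of the $N$ indices. Cut each row into at most $2l/p$ words of at most $p$ bits. Encode a word $\beta_1\beta_2\dots$ as $t=\sum_i\beta_i4^{-i}\in[0,\frac13]$. Each code of the requested row is a linear combination of the indicators, and these combinations use $O(Nl/p)$ weights in all. We have $\beta_1=\sigma(8t-1)-\sigma(8t-2)$, and $4t-\beta_1$ is the code of the rest of the word. Decoding therefore takes size $O(l)$ and depth $O(p)$.

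If $p>l$, choose $i$ with $p\le2^il<2p$. Merge the rows in groups of $2^i$, padding with zeros, and apply the first case. A Boolean circuit of size $O(p)$ then selects the required row from the merged row, using the last $i$ bits of the index. $\Box$

A continuous function cannot extract the digits of every input. We use several grids and later take a median, following [12, 14].

**Lemma 4.** *For $b\in\mathbb N$ there are $2d+1$ subnets, each of size $O(db)$, depth $O(b)$ and parameters $O(d2^b)$, with the following property. For every $x\in\mathbb B^d$, at least $d+1$ of them output a binary encoding of a vector $\tilde x\in2^{-b}\mathbb Z^d$ with $\|\tilde x-x\|_\infty\le2^{-b}$.*

**Proof.** Put $\lambda=1/(2d+1)$. For $0\le l\le2d$, the $l$-th subnet forms $t=2^b(x^{(i)}+1)+l\lambda\in[0,2^{b+2})$ for each coordinate $i$.

Suppose that $0\le t<2^{p+1}$ and that the fractional part of $t$ is at most $1-\lambda$. Then the digit of $t$ of weight $2^p$ is
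$$
\beta=\sigma\big((t-2^p)/\lambda+1\big)-\sigma\big((t-2^p)/\lambda\big).
$$
Replace $t$ by $t-2^p\beta$ and repeat, for $p=b+1,\dots,0$. This yields the digits of $\lfloor t\rfloor$, and $\tilde x^{(i)}=2^{-b}\lfloor t\rfloor-1$ has the required accuracy. For each coordinate, the condition on the fractional part fails for at most one $l$. So at most $d$ subnets fail. $\Box$

## 4 Proofs of Main Results

### 4.1 Proof of Theorem 1

The following lemma is proved in Section 5.

**Lemma 5.** *Let $\varepsilon$ and $\alpha$ be as in Theorem 1. There are $N\ge\mathcal N_G(\Omega,\varepsilon)$ points $w_1,\dots,w_N\in\Omega$ such that, for every $\chi\in\{-1,1\}^N$, some $f_\chi\in Lip^r_G$ satisfies $f_\chi(w_i)=\alpha\chi_i$ for all $i$.*

**Proof of Theorem 1.** By hypothesis, $\mathcal H_{n,L,\infty}$ realizes every sign pattern on $w_1,\dots,w_N$. There are at most $(2dn)^{Cn}$ graphs of size at most $n$. By [2], the ReLU nets on a fixed graph with at most $n$ parameters and depth at most $L$ have VC dimension at most $V=\lceil CnL\log2n\rceil$. If $N\le V$, we are done. Otherwise Sauer's lemma gives
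$$
2^N\le(2dn)^{Cn}(eN/V)^V .
$$
Since $V\log(eN/V)\le N/4+CV$, this implies (1). $\Box$

### 4.2 Proof of Theorem 2

**Proof of Theorem 2.** If $\gamma<d^{-1/2}$, we run the construction with $d^{-1/2}$ in its place. This does not increase the covering number in (2), and it increases $e^{\gamma^2k}$ by a factor of at most $e$. Write $E=e^{\gamma^2k}$ for the value used. By (9) and (10), for either choice of $M$,
$$
E\cdot\#Z_j\le eM\qquad(1\le j\le J). \tag{13}
$$

*Step 1: Finite precision.* Let $b$ be the least integer with $2^b\ge8(d+1)^{s+1}/\zeta$. Then $2^b\le(2d/\varepsilon)^C$. Represent a state by the index of $z$ and by $u\in2^{-b}\mathbb Z^d$. By (9), an index has $O(db)$ bits.

Round the entries of each move to multiples of $2^{-b}$, obtaining $\tilde a$ and $\tilde Q$. To make a step, look up the list of $z$, select a move minimizing $|u-\tilde a|^2$, and round $\tilde Q(u-\tilde a)$ to $2^{-b}\mathbb Z^d$. The selection loses at most $2\sqrt d\,2^{-b}\le\zeta$. Since $|u|\le4$ and $|\tilde a|\le1$,
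$$
|u'-Q(u-a)|\le(5d+2\sqrt d)2^{-b}\le\zeta .
$$
This is therefore a step in the sense of Section 3.3. Short lists are padded by repeating a move. Rows for lists that do not exist are filled arbitrarily, since by Proposition 3 they are never used.

*Step 2: Evaluating the target.* A last table holds, for each $z\in Z_1$, the Taylor coefficients of $f$ at $z$ up to degree $s$, rounded to multiples of $2^{-b}$. There are at most $(d+1)^s$ of them, all in $[-1,1]$. Evaluate this polynomial exactly at the final $u$.

By Proposition 3 and the invariance of $f$, we have $|f(x)-f(z+u)|\le\varepsilon^r$. The Taylor remainder is at most $|u|^r\le\varepsilon^r$. Rounding the coefficients adds at most $(d+1)^s2^{-b}\le\varepsilon^r$. The result is thus within $3\varepsilon^r$ of $f(x)$.

*Step 3: Assembling the net.* Attach a copy of this computation to each subnet of Lemma 4. In each copy, convert the output bits to a real number by a linear combination. For every $x\in\Omega$, at least $d+1$ of the $2d+1$ numbers are within $3\varepsilon^r$ of $f(x)$. Hence so is their median, which we take as $h(x)$. The median is computed by $O(d^2)$ comparisons, using $\max\{y,y'\}=y+\sigma(y'-y)$ and $y=\sigma(y)-\sigma(-y)$.

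*Step 4: Counting.* We have $J=O(\log(2/\varepsilon))$, $S=O(d^4)$ and $b=O(\log(2d/\varepsilon))$. A list has at most $13d^2E$ moves, each of $O(d^2b)$ bits. Schoolbook arithmetic processes one move with a Boolean circuit of size $(2db)^{O(1)}$, and the same holds for the Taylor polynomial. The moves of a list are processed in parallel, and the best is selected in $O(d)$ rounds of pairwise comparisons. So there is $P_0=(2d\log(2/\varepsilon))^{O(1)}$ such that:

* the net contains at most $P_0$ tables;
* each table has at most $\max_j\#Z_j$ rows of at most $P_0E$ bits, with indices of at most $P_0$ bits;
* the rest of the net has size at most $P_0E$ and contributes at most $P_0$ to the depth.

By (13), the tables hold at most $eP_0^2M$ bits in all. Apply Lemma 3 with $p=q\lceil C_1P_0^2\rceil$, where $C_1$ is a large absolute constant. The total size is then at most $M/q+O(P_0^2E+P_0^3q)$, and the depth is $O(P_0^3q)$. All parameters are $O(d2^b)$. This proves (3). $\Box$

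**Proof of Corollary 1.** Let $0<\varepsilon\le\frac15$ and $n=n_d(\varepsilon)$. Apply Theorem 1 with radius $5\varepsilon$, noting that the depth is at most the size. Apply Theorem 2 with radius $\varepsilon/3$ and $q=1$. We obtain
$$
c\,\mathcal N_{G_d}(5\varepsilon)\le n^2\log(2dn),\qquad n\le\big(2d\log(2/\varepsilon)\big)^Ce^{\gamma^2d}\,\mathcal N_{G_d}(\gamma\varepsilon/9000).
$$
The first inequality gives both "only if" statements. For the converse in (a), take $\gamma=d^{-1/2}$. For the converse in (b), each fixed $\gamma$ gives $\limsup_dd^{-1}\log n_d(\varepsilon)\le\gamma^2$, and we let $\gamma\to0$. $\Box$

### 4.3 Proof of Theorem 3

We use the standard method of complexity regularization; see [7, Chapter 12]. Write $\|\cdot\|_\rho$ for the $L_2$ norm of the distribution of $x$, so that $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$.

**Lemma 6.** *For a suitable absolute constant $K$, the following holds with probability at least $1-\delta$. For all $n,L,B\in\mathbb N$ and $h\in\mathcal H_{n,L,B}$,*
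$$
\|f_D-f_\rho\|_\rho^2\le3\|h-f_\rho\|_\rho^2+\frac{4K}m\Big(\kappa(n,L,B)+\log\frac2\delta\Big).
$$

**Proof.** On $\mathbb B^d$, a node at depth $l$ has absolute value at most $(nB)^l$. By induction, changing every parameter by at most $\lambda$ within $[-B,B]$ changes the output by at most $L\lambda(nB)^L$. There are at most $(2dn)^{Cn}$ graphs. Hence $\mathcal H_{n,L,B}$ has a uniform $\frac1m$-net of at most $e^{C\kappa}$ elements, where $\kappa=\kappa(n,L,B)$. Also $\sum_{n,L,B}e^{-4\kappa}\le1$.

Put $\xi_h=(\pi h(x)-y)^2-(f_\rho(x)-y)^2$, and let $\bar\xi_h$ be its sample mean. Then $|\xi_h|\le4$ and $E\xi_h^2\le16E\xi_h$. By Bernstein's inequality, $|\bar\xi_h-E\xi_h|\le\frac12E\xi_h+Ct/m$ with probability at least $1-2e^{-t}$. Take a union bound over all the $\frac1m$-nets. For an absolute constant $K$, with probability at least $1-\delta$,
$$
|\bar\xi_h-E\xi_h|\le\tfrac12E\xi_h+\frac Km\Big(\kappa+\log\frac2\delta\Big)
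$$
for all $n,L,B$ and all $h\in\mathcal H_{n,L,B}$. Apply this to the minimizer of (4) and to $h$. Minimality gives
$$
\tfrac12\|f_D-f_\rho\|_\rho^2\le\tfrac32\|\pi h-f_\rho\|_\rho^2+\frac{2K}m\Big(\kappa+\log\frac2\delta\Big).
$$
Finally, truncation does not increase the distance to $f_\rho$. $\Box$

**Proof of Theorem 3.** The excess risk of $f_D$ is at most $4$, so in (5) we may assume $M\le m$. We may also assume $\varepsilon\ge\min\{\frac12,m^{-1/(2r)}\}$. Indeed, raising $\varepsilon$ to this value does not increase $M$ and adds at most $27/m$ to the first term. Theorem 2 with $q=1$ then gives a net with $\|h-f_\rho\|_\rho\le3\varepsilon^r$ and $\kappa\le(2d\log2m)^CM$. Lemma 6 yields (5).

Integrating the tail in (5) bounds the expected excess risk by $27\varepsilon^{2r}+(2d\log2m)^CM/m$. Given $0<\varepsilon_1\le1$, take $\gamma=d^{-1/2}$ and $\varepsilon=3000\sqrt d\,\varepsilon_1$. If $\varepsilon\le\frac12$, the bound is at most
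$$
(2d\log2m)^C\big(\varepsilon_1^{2r}+\mathcal N_G(\varepsilon_1)/m\big).
$$
If $\varepsilon>\frac12$, this expression exceeds $4$ once $C$ is large. This proves the last inequality of (6). The middle inequality is trivial.

For the first inequality we use Assouad's argument. Since $\mathcal N_G(1)=1$, we have $\mathcal R_m(G,r)\le2$. Choose $\varepsilon\le1$ with $\varepsilon^{2r}=\mathcal R_m(G,r)/2$. The definition of $\mathcal R_m$ gives $\mathcal N_G(\varepsilon)\ge m\varepsilon^{2r}$.

Take the $N\ge m\varepsilon^{2r}$ points of Lemma 5 with $\Omega=\mathbb B^d$. Under $\rho_\chi$, let $x$ be uniform on these points, and let $y\in\{-1,1\}$ have conditional mean $f_\chi(x)$. Since $\alpha\le\varepsilon^r/4$, the sample distributions for two sign vectors differing in one place have Kullback–Leibler divergence
$$
\frac mN\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{3m\alpha^2}N\le\frac3{16}.
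$$
By Pinsker's inequality, their total variation distance is at most $\frac12$. So for uniformly random $\chi$, any estimator misses the sign at each $w_i$ with probability at least $\frac14$. Each miss costs at least $\alpha^2/N$. The average risk is therefore at least $\alpha^2/4\ge c\,d^{-2s}\mathcal R_m(G,r)$. $\Box$

## 5 Proofs of Lemmas 1 and 5

**Proof of Lemma 1.** By Proposition 1, there is $z\in\mathbb B(x,R/2)$ with $\dim T_z^\perp=k$. For $y\in\mathbb B(x,R)$, let $y'$ be a point of $Gy$ nearest to $z$. Then $|y'-z|=\Delta(y,z)\le3R/2$. Moreover, $z$ is a point of $Gz$ nearest to $y'$, so $y'-z\in T_z^\perp$. A $k$-dimensional ball of radius $3R/2$ is covered by at most $(1+3R/\eta)^k$ balls of radius $\eta$. This proves the first estimate.

The second estimate reflects the nonnegative curvature of the orbit space [5], and we verify it directly. Let $x$ and $y$ have least norm in their orbits, and let $0<t\le1$. Write $g\in G$ as $gw=Qw+b$. From $|x|\le|g^{-1}x|=|x-b|$ and $|y|\le|Qy+b|$ we get $\langle x-Qy,b\rangle\le|b|^2$. Therefore
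$$
|tx-g(ty)|^2-t^2|x-gy|^2=(1-t^2)|b|^2-2t(1-t)\langle x-Qy,b\rangle\ge(1-t)^2|b|^2\ge0 .
$$
It follows that $\Delta(tx,ty)\ge t\Delta(x,y)$.

Now take a maximal family in $\mathbb B(0,\lambda)$ with pairwise $\Delta$-distances greater than $2\lambda\eta$. It is a $2\lambda\eta$-cover. Replace each point by a point of least norm in its orbit, and divide by $\lambda$. The new points lie in $\mathbb B^d$ and have pairwise $\Delta$-distances greater than $2\eta$. Hence there are at most $\mathcal N_G(\eta)$ of them. $\Box$

**Proof of Lemma 5.** Let $w_1,\dots,w_N$ be a maximal family in $\Omega$ with pairwise $\Delta$-distances greater than $\varepsilon$. Then $N\ge\mathcal N_G(\Omega,\varepsilon)$. As in the classical entropy estimates for Hölder classes [8], we use disjoint bumps:
$$
\psi(x)=\sum_{i=1}^N\chi_i\min\big\{1,\ \sigma\big(2-4\Delta(x,w_i)/\varepsilon\big)\big\}.
$$
The summands have disjoint supports. So $\psi$ is invariant, bounded by $1$ and $(4/\varepsilon)$-Lipschitz, and it equals $\chi_i$ on $\mathbb B(w_i,\varepsilon/4)$.

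Let $\Psi$ be obtained by averaging $\psi$ successively $s$ times over balls of radius $\varepsilon/(4s)$, with $\Psi=\psi$ if $s=0$. Averaging over balls commutes with isometries, so $\Psi$ is invariant. Also $\Psi(w_i)=\chi_i$.

The average of a bounded continuous function over balls of radius $\beta$ is continuously differentiable. By the divergence theorem, its derivative in a unit direction is a convolution with a measure of total variation at most $d/\beta$. Hence $\|\nabla^j\Psi\|\le(4sd/\varepsilon)^j$ for $0\le j\le s$, and
$$
\|\nabla^s\Psi(x)-\nabla^s\Psi(y)\|\le\Big(\frac{4sd}\varepsilon\Big)^s\min\Big\{2,\frac{4|x-y|}\varepsilon\Big\}\le\frac{|x-y|^v}\alpha .
$$
Thus $f_\chi=\alpha\Psi$ belongs to $Lip^r_G$ and has the required values. $\Box$
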